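# Gradient Blow-up and Loss of the Extension Function at Topological Changes in Parabolic Moving Interface Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error analysis of the extended interface physics-informed neural network (XI-PINN) assumes that the solution is a regular function of $(x,t,|\phi(x,t)|)$, where $\phi$ is the level set function. We ask whether such an extension function exists when a smooth $\phi$ changes the topology of the interface. The answer is governed by one exponent $\alpha$. We prove that $\alpha<1$ at every nondegenerate merger or pinch-off, and at every nondegenerate extinction of the poorer conductor, whatever the contrast, shape and speed. For an open dense set of smooth sources, the gradient then blows up like $|t|^{(\alpha-1)/2+o(1)}$. At a nucleation the gradient stays bounded, but the solution is generically not Lipschitz in time. In all these cases no Lipschitz extension function exists for generic data. The extinction of the better conductor is different: for a round inclusion the gradient of every solution tends to zero, and a regular extension function can survive.

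## 1. Introduction

Drops merge, necks pinch off, and grains nucleate and disappear. A main reason for describing an interface by a level set function is that this function remains smooth through such events. One may hope that a numerical method built on it inherits this advantage.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $Q=\Omega\times(-T,T)$. Let $\phi\in C^\infty(\overline Q)$ be positive on $\partial\Omega\times[-T,T]$. Set $\Omega^\pm(t)=\{\pm\phi(\cdot,t)>0\}$ and $\Gamma(t)=\{\phi(\cdot,t)=0\}$. For $f\in C^\infty(\overline Q)$ we study
$$
\begin{cases}
\partial_tu-\nabla\cdot(\beta\nabla u)=f&\text{in }\Omega^+(t)\cup\Omega^-(t),\\
[u]=0,\quad[\beta\nabla u\cdot\mathbf n]=0&\text{on }\Gamma(t),\\
u=0&\text{on }\partial\Omega\text{ and at }t=-T.
\end{cases}\tag{1.1}
$$
Here $\beta=\beta^\pm$ in $\Omega^\pm(t)$, with positive constants $\beta^+\neq\beta^-$. The first two lines mean that the differential equation holds weakly in $Q$.

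Bi, Deng and Zhu [2] approximate $u$ by a network with inputs $(x,t,|\phi|)$, following the extended variable technique (EVT) of [7, 21]. Their error estimate [2, Theorem 3.2] assumes that $u=\widetilde u(x,t,|\phi|)$ for some $\widetilde u\in H^4$. Their interface is transported by a velocity field and keeps its topology. The network and the loss, however, can be formed from $\phi$ alone. This suggests a question: *does the extension function $\widetilde u$ survive a change of topology?*

Gradient bounds for composite media were proved by Li and Vogelius [15] for elliptic equations, and in [6, 14] for parabolic equations with fixed interfaces. Dong and Xu [5] allow moving interfaces that are $C^{1,\mathrm{Dini}}$ graphs in space and $C^\gamma$ in time, with $\gamma>1/2$. The transitions considered here violate these hypotheses, although the interface is a smooth hypersurface of space-time. Olshanskii and Reusken study such transitions for one-phase problems, proving well-posedness [18] and error estimates for sufficiently smooth solutions [17].

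On the negative side, Kellogg [9] analyzed the singularities at stationary crossing interfaces. Self-similar parabolic counterexamples appear in [3, 12]. The closest result is due to Kriventsov and Soria-Carro [11, Section 8]. For a free transmission problem with $d\ge3$ and suitable coefficients, they construct a radial self-similar solution with unbounded gradient.

We treat arbitrary smooth level set functions, all contrasts and generic data. At a nondegenerate transition we prove the following.

1. At every merger or pinch-off, and at every extinction of the poorer conductor, the gradient generically blows up at a power rate.
2. At a nucleation the gradient is always bounded, but $u$ is generically not Lipschitz in time.
3. At the round extinction of the better conductor, the gradient of every solution tends to zero.
4. A Lipschitz extension function can exist for all data only at the extinction of the better conductor. There it does exist for all data if an exponent $\alpha$ exceeds $2$, and generically it does not if $\alpha<2$. Both cases occur.

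We also prove item 3 for several families of ellipsoids, but not for all of them. The borderline $\alpha=2$ in item 4 is not treated.

Reducing a characteristic point to a spectral problem is an idea of Kondrat'ev [10]. Our spectral problem is in general not self-adjoint. The main observation is that each principal coordinate is a subsolution or a supersolution on a half-space. This locates an eigenvalue without computing it.

Section 2 introduces the transitions and constructs $\alpha$. Section 3 contains the regularity analysis, Section 4 gives two examples, and Section 5 concludes.

## 2. Extension Functions and Topological Changes

### 2.1. EVT

Given an extension variable $z:Q\to\mathbb R^m$, an *extension function* is a function $\widetilde u$ with
$$u(x,t)=\widetilde u(x,t,z(x,t)).$$
XI-PINN uses $z=|\phi|$. If $\widetilde u$ and $z$ are Lipschitz, then $u$ is Lipschitz in $(x,t)$. Conversely, a Lipschitz $u$ is its own Lipschitz extension function. For $m=1$ and $d\le3$, an $H^4$ extension function is $C^1$, because $4>1+(d+2)/2$.

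### 2.2. Transition points

Throughout, the origin is a *transition point*:
$$\phi(0,0)=0,\qquad\nabla\phi(0,0)=0,\qquad\partial_t\phi(0,0)\ne0.$$
Put $A=-\nabla^2\phi(0,0)/(2\partial_t\phi(0,0))$. As $r\to0$,
$$r^{-2}\phi(rx,r^2t)\to\partial_t\phi(0,0)\,(t-x\cdot Ax)\quad\text{in }C^\infty_{\rm loc}.\tag{2.1}$$
Let $\beta_{\rm o}$ and $\beta_{\rm n}$ ("old" and "new") be the values of $\beta(0,t)$ just before and just after $t=0$. Then $\beta(rx,r^2t)$ converges almost everywhere to
$$\beta_0(x,t)=\begin{cases}\beta_{\rm o},&t<x\cdot Ax,\\ \beta_{\rm n},&t>x\cdot Ax.\end{cases}$$
After a rotation, $A=\operatorname{diag}(a_1,\dots,a_d)$. The transition is *nondegenerate* if $A$ is invertible. There are then three types (cf. [17]):

- $A>0$ is the *nucleation* of an inclusion of the new phase.
- $A<0$ is the *extinction* of an inclusion of the old phase.
- Indefinite $A$ is a *saddle*. This covers mergers, pinch-offs, and the opening or closing of a tunnel.

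We write $\varrho(x,t)=\max(|x|,|t|^{1/2})$, and $\omega(r)$ for the oscillation of $u$ on $\{\varrho\le r\}$.

### 2.3. Standard results

Let $c(x,t)$ be measurable, with values in a fixed compact subinterval of $(0,\infty)$. Put $\mathcal L_c=\partial_t-\nabla\cdot(c\nabla)$. We use the following facts.

**(P1)** [1, 16] The operator $\mathcal L_c$ has a fundamental solution $G_c(x,t;y,s)$ with $\int G_c\,dy=1$ and
$$C^{-1}(t-s)^{-d/2}e^{-C|x-y|^2/(t-s)}\le G_c\le C(t-s)^{-d/2}e^{-|x-y|^2/(C(t-s))}.$$
Continuous weak solutions on $\mathbb R^d$ with bounded source and at most exponential growth satisfy Duhamel's formula. Solutions with bounded source satisfy interior Hölder estimates, and $G_c$ is Hölder continuous in $(x,y)$ for $t>s$. All constants are uniform in $c$.

**(P2)** [13, 20] Continuous weak supersolutions obey the minimum principle on bounded cylinders. If a nonnegative one vanishes at an interior point of a connected cylinder, then it vanishes at all earlier times.

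**(P3)** ([13, Chapter III, §13], after flattening the interface.) Let $c=\beta^\pm$ on $\{\pm\psi>0\}$ in a cylinder, where $\psi$ is smooth and $|\psi|+|\nabla\psi|\ge c_0>0$. Bounded solutions of $\mathcal L_cw=h$ with smooth $h$ are smooth up to the interface from both sides. On a smaller cylinder, each one-sided derivative is bounded by $C(\operatorname{osc}w+\|h\|_{C^n})$ for some $n$. The constant depends on $\psi$ only through $c_0$ and $\|\psi\|_{C^n}$.

**(P4)** The spectral radius is norm-continuous on compact operators [8, Chapter IV, §3]. If a compact operator preserves a closed total cone and has spectral radius $\mu>0$, then its adjoint has a nonzero positive eigenfunctional with eigenvalue $\mu$. This is the Krein–Rutman theorem [4, Theorem 19.2].

At a nondegenerate transition, (2.1) shows that (P3) applies to $u(rx,r^2t)$ near $\{\varrho=1\}$, uniformly for small $r$. Hence, near the origin and for $|\nu|+j\ge1$,
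$$\varrho^{|\nu|+2j}\,|\partial_x^\nu\partial_t^ju|\le C_{\nu,j}\big(\omega(2\varrho)+\varrho^2\big).\tag{2.2}$$
The term $\varrho^2$ can be omitted if $f$ vanishes near the origin.

### 2.4. Construction of the exponent

Let $X$ be the space of $v\in C(\mathbb R^d)$ with $e^{-|y|}v(y)\to0$ at infinity, normed by $\|v\|_X=\sup e^{-|y|}|v(y)|$. Define
$$(S_cv)(x)=\int G_c(x/2,-1/4;\,y,-1)\,v(y)\,dy.$$
This operator evolves $v$ from $t=-1$ to $t=-1/4$ and then rescales. It fixes constants, so it also acts on $Y=X/\mathbb R$.

**Lemma 2.1.** *The operator $S_c$ is compact on $X$. If $c_k\to c$ almost everywhere for $-1<t<-1/4$, then $\|S_{c_k}-S_c\|\to0$.*

*Proof.* By (P1),
$$|S_cv(x)|\le Ce^{|x|/2}\|v\|_X,\tag{2.3}$$
and the image of the unit ball is locally equicontinuous. This gives compactness.

Let $w_k$ and $w$ be the solutions for $c_k$ and $c$ with the same datum in $C_c^\infty$ at $t=-1$. The energy estimate gives
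$$\|(w_k-w)(\cdot,-1/4)\|_{L^2}\le C\|(c_k-c)\nabla w\|_{L^2(\mathbb R^d\times(-1,-1/4))}\to0.$$
The kernels $G_{c_k}(\cdot,-1/4;\cdot,-1)$ are bounded and equicontinuous, so they converge locally uniformly to the kernel for $c$. By the Gaussian bound, $\int|G_{c_k}-G_c|e^{|y|}dy\to0$ locally uniformly in $x$. Large $|x|$ are controlled by (2.3). ∎

**Definition 2.2.** Let $S=S_{\beta_0}$. The *exponent* $\alpha=\alpha(A,\beta_{\rm o},\beta_{\rm n})$ is defined by letting $2^{-\alpha}$ be the spectral radius of $S$ on $Y$.

## 3. Regularity analysis

### 3.1. The exponent determines the regularity

We begin with a version of Perron's theorem on difference equations (cf. [19]). Its proof is the usual invariant cone argument.

**Lemma 3.1.** *Let $S$ be a compact operator on a real Banach space $Y$, with spectral radius $\mu$. Let $\|S_k-S\|\to0$ and $\theta>0$. For a sufficiently large $k_0$, consider sequences satisfying*
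$$\|v_{k+1}-S_kv_k\|\le M\theta^k,\qquad k\ge k_0.\tag{3.1}$$

*(a) If $\nu>\mu$ and $\nu\ge\theta$, then $\|v_k\|=O(\nu^k)$.*

*(b) Let $\mu>\theta$. There are open sets $O_k\subset Y\times[0,\infty)$, each meeting $Y\times\{0\}$, with the following property. If $(v_k,M)\in O_k$ for some $k\ge k_0$, then*
$$\|v_k\|^{1/k}\to\mu,\qquad\liminf\|v_{k+1}\|/\|v_k\|>0.\tag{3.2}$$
*Otherwise $\limsup\|v_k\|^{1/k}<\mu$.*

*Proof.* (a) Choose $\nu'\in(\mu,\nu)$ and an equivalent norm in which $\|S\|<\nu'$. For large $k$ we get $\|v_{k+1}\|\le\nu'\|v_k\|+C\nu^k$, which gives the claim.

(b) Split $Y=Y'\oplus Y''$ spectrally, where the finite-dimensional space $Y'$ belongs to the eigenvalues of modulus $\mu$. Choose $p<q<\mu$, with $p$ larger than $\theta$ and than the spectral radius on $Y''$. There is an equivalent norm $|v|=\max(|v'|,|v''|)$ with
$$|Sv'|\ge q|v'|,\qquad|Sv''|\le p|v''|.$$
By (3.1),
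$$|v_{k+1}-Sv_k|\le\varepsilon_k\max(|v_k|,Mp^k),$$
where $\varepsilon_k\to0$ does not depend on the sequence or on $M$. Take $k_0$ so that $\varepsilon_k\le\varepsilon:=(q-p)/3$ for $k\ge k_0$. Define
$$O_k=\{(v,M):|v'|>\max(|v''|,Mp^k)\}.$$

If $(v_k,M)\in O_k$, then
$$|v_{k+1}'|\ge(q-\varepsilon)|v_k'|>(p+\varepsilon)|v_k'|\ge\max(|v''_{k+1}|,Mp^{k+1}).$$
So the condition persists, and the second half of (3.2) holds. Moreover, $v'_{k+1}=Sv_k'+o(|v_k'|)$. For any $q'<\mu$, the space $Y'$ has a norm in which $S$ multiplies lengths by at least $q'$. Therefore $\liminf\|v_k\|^{1/k}\ge\mu$, and (a) gives the matching upper bound.

If the condition never holds, then $m_k=\max(|v_k''|,Mp^k)$ satisfies $|v_k|\le m_k$ and $m_{k+1}\le(p+\varepsilon)m_k$. Since $p+\varepsilon<\mu$, the proof is complete. ∎

**Theorem 3.2.** *Let the origin be a transition point with exponent $\alpha$.*

*(a) For every $f$ and every $\gamma<\alpha$ with $\gamma\le2$, we have $\omega(r)=O(r^\gamma)$. If $f$ vanishes near the origin, the restriction $\gamma\le2$ is unnecessary.*

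*(b) If $\alpha<2$, there is a proper linear subspace $N\subset C^\infty(\overline Q)$, closed in the maximum norm, such that $\omega(r)=r^{\alpha+o(1)}$ as $r\to0$ for every $f\notin N$.*

*(c) If $\alpha<1$ and $f\notin N$, then for every small fixed $r_0$,*
$$\|\nabla u(\cdot,t)\|_{L^\infty(B_{r_0})}\ge|t|^{(\alpha-1)/2+o(1)}\qquad(t\uparrow0).$$
*Equality holds if the transition is nondegenerate.*

*(d) If $\alpha<2$, $A$ is definite and $f\notin N$, then $u$ is not uniformly Lipschitz in $t$ on any neighborhood of the origin.*

The complement of $N$ is open and dense in $C^\infty(\overline Q)$. Since $u$ is Hölder continuous, (b) also shows that $\alpha>0$.

*Proof.* **Step 1: rescaling.** Extend $\beta$ by $\beta^+$ outside $Q$. Take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near the spatial projection of $\{\phi\le0\}$. Then $U=\zeta u$ solves, on the whole space,
$$\mathcal L_\beta U=F:=\zeta f-\beta^+(2\nabla\zeta\cdot\nabla u+u\Delta\zeta).$$
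The maximum principle and local estimates for the heat equation give $\|U\|_\infty+\|F\|_\infty\le C_0\|f\|_\infty$. Put
$$v_k(y)=U(2^{-k}y,-4^{-k}),\qquad\beta_k(x,t)=\beta(2^{-k}x,4^{-k}t),\qquad S_k=S_{\beta_k}.$$
By Lemma 2.1, $S_k\to S$. By Duhamel's formula, (3.1) holds in $Y$ with $\theta=1/4$ and $M=C_0\|f\|_\infty$.

Applying the same formula on $[-4^{-k},4^{-k}]$ gives
$$\omega(2^{-k})\le C(\|v_k\|_Y+4^{-k}).\tag{3.3}$$
Treating $|y|\le2k$ and $|y|>2k$ separately gives, for large $k$,
$$\|v_k\|_Y\le\|v_k-v_k(0)\|_X\le\omega(2k\,2^{-k})+Ce^{-2k}.\tag{3.4}$$

Part (a) follows from Lemma 3.1(a) and (3.3). If $f$ vanishes near the origin, the rescaled source is bounded by $Ce^{-\delta2^k}e^{|y|}$ for some $\delta>0$. Then any $\theta>0$ is admissible, and $\theta^k$ may replace $4^{-k}$ in (3.3).

**Step 2: proof of (b).** Let $N$ be the set of $f$ with $\limsup\|v_k\|_Y^{1/k}<2^{-\alpha}$. It is a linear subspace. It is closed by Lemma 3.1(b), because $(v_k,M)$ depends continuously on $f$. For $f\notin N$ we have (3.2) with $\mu=2^{-\alpha}$. Since $e^{-2}<1/4<2^{-\alpha}$, the estimates (3.3) and (3.4) yield $\omega(r)=r^{\alpha+o(1)}$.

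It remains to find one $f\notin N$. Put $t_0=-4^{-k_0}$, increasing $k_0$ so that $t_0>-T$. As $C_c^\infty$ is dense in $X$, there is $v\in C_c^\infty$ with $(v,0)\in O_{k_0}$. Take $0\le\vartheta\in C_c^\infty(0,1)$ with integral $1$. Let $W$ solve, on the whole space and with $W(\cdot,-T)=0$,
$$\mathcal L_\beta W=f_0:=\eta^{-1}\vartheta\big((t_0-t)/\eta\big)\,v(2^{k_0}x).$$
By (P1), $W(2^{-k_0}\cdot,t_0)\to v$ uniformly as $\eta\to0$. Fix a small $\eta$. The rescalings of $W$ satisfy (3.1) with $M=0$ and start in $O_{k_0}$, so they satisfy (3.2).

Now $u=\zeta W$ solves (1.1) with
$$f=\zeta f_0-\beta^+(2\nabla\zeta\cdot\nabla W+W\Delta\zeta).$$
This source is smooth, because $\beta$ is constant near $\operatorname{supp}\nabla\zeta$. The rescalings of $U=\zeta^2W$ and of $W$ differ by $O(e^{-\delta2^k})$ in $X$. Hence $f\notin N$. Note that this $f$ vanishes near the origin.

**Step 3: proof of (c).** Let $L(t)=\|\nabla u(\cdot,t)\|_{L^\infty(B_{r_0})}$. Then $|U(x,t)-U(0,t)|\le(L(t)+C)|x|$ for all $x$. If $-4^{1-k}\le t<-4^{-k}$, evolving from $t$ to $-4^{-k}$ gives
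$$\|v_k\|_Y\le C2^{-k}(L(t)+1).$$
The lower bound follows from (3.2). The upper bound follows from (a), (2.2) and $\varrho\ge|t|^{1/2}$.

**Step 4: proof of (d).** Choose constants $c_k$ with $\|v_k-c_k\|_X=\|v_k\|_Y$, and set
$$U_k(x,t)=\big(U(2^{-k}x,4^{-k}t)-c_k\big)/\|v_k\|_Y.$$
By (3.2), $4^{-k}/\|v_k\|_Y\to0$. So the source of $U_k$ tends to zero, and $|U_k|\le Ce^{|x|}$ on each bounded time interval starting at $-1$. By (P1) and the Caccioppoli inequality, a subsequence converges locally uniformly in $t>-1$ to a weak solution $V$ of $\mathcal L_{\beta_0}V=0$.

The functions $U_k(\cdot/2,-1/4)$ converge in $X$ along this subsequence, and their norms in $Y$ are $\|v_{k+1}\|_Y/\|v_k\|_Y$. By (3.2), $V$ is not constant.

Suppose that $u$ is Lipschitz in $t$. Since $4^{-k}/\|v_k\|_Y\to0$, the limit $V$ is independent of $t$. Thus $\nabla\cdot(\beta_0(\cdot,t)\nabla V)=0$ for all $t>-1$. Letting $t\to\infty$ shows that $V$ is harmonic in $\mathbb R^d$.

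As $\beta_{\rm o}\ne\beta_{\rm n}$, the flux condition now forces $Ax\cdot\nabla V=0$ on the ellipsoids $\{x\cdot Ax=t\}$, $t>-1$. These fill a punctured neighborhood of $0$. The flow of one of the fields $\pm Ax$ carries every point to $0$, so $V$ is constant near $0$, and hence everywhere. This is a contradiction. ∎

### 3.2. Position of the exponent

The coefficient $\beta_0$ is even in each $x_i$, so $S$ commutes with the coordinate reflections. Let $X_i\subset X$ consist of the functions odd in $x_i$, and let $\mu_i$ be the spectral radius of $S$ on $X_i$. Since $X_i$ embeds in $Y$ as a closed invariant subspace, $2^{-\alpha}\ge\mu_i$.

**Lemma 3.3.** *Suppose that $A$ has a negative eigenvalue and that $a_i\ne0$. Then $\mu_i-\frac12$ is nonzero and has the sign of $(\beta_{\rm o}-\beta_{\rm n})a_i$.*

*Proof.* Let $\sigma=\pm1$ be this sign, and let $H=\{x_i>0\}$.

The minimum principle holds in $H\times(-1,0)$ for supersolutions bounded in modulus by $Ce^{|x|}$. To see this, add $\varepsilon\int G_{\beta_0}(x,t;y,-1)e^{2|y|}dy\ge c\varepsilon e^{2|x|}$, apply (P2) on large half-balls, and let $\varepsilon\to0$. Solutions with odd data vanish on $\partial H$. Therefore $S$ preserves the cone $\{v\in X_i:v\ge0\text{ on }H\}$.

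We have $\beta_0=\beta_{\rm n}+(\beta_{\rm o}-\beta_{\rm n})\mathbf 1_{\{x\cdot Ax>t\}}$, so $\sigma\partial_i\beta_0\ge0$ in $H$ as a distribution. It is nonzero for each $t<0$. Indeed, the quadric $\{x\cdot Ax=t\}$ meets $H$, and there its normal $Ax$ has $i$th component $a_ix_i\ne0$.

Let $\ell(x)=x_i$, and let $h$ solve $\mathcal L_{\beta_0}h=0$ with $h(\cdot,-1)=\ell$. The function $w=\sigma(h-\ell)$ vanishes on the parabolic boundary of $H\times(-1,0)$, and
$$\mathcal L_{\beta_0}w=\sigma\partial_i\beta_0\ge0.$$
Hence $w\ge0$. If $w(\cdot,-1/4)$ had a zero in $H$, then (P2) would give $w\equiv0$ at earlier times, and so $\partial_i\beta_0=0$ there. Consequently
$$\sigma\big(S\ell-\tfrac12\ell\big)>0\quad\text{everywhere in }H.\tag{3.5}$$

If $\sigma=1$, iteration gives $S^k\ell\ge2^{-k}\ell$ on $H$, so $\mu_i>0$. If $\sigma=-1$ and $\mu_i=0$, there is nothing to prove. We may thus assume $\mu_i>0$.

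The map $v\mapsto e^{-|x|}v|_H$ identifies $X_i$ with $C_0(H)$. By (P4), there is a nonzero positive measure $\Phi$ on $H$ with $\int Sv\,d\Phi=\mu_i\int v\,d\Phi$ for all $v\in X_i$. Integrating (3.5) gives
$$\sigma\big(\mu_i-\tfrac12\big)\int_H\ell\,d\Phi>0.$$
The integral is positive, and the claim follows. ∎

For a round extinction the problem is self-adjoint. Let $A=-R^{-2}I$, so that the inclusion is the ball of radius $R|t|^{1/2}$. Put $b(r)=\beta_{\rm o}$ for $r<R$ and $b(r)=\beta_{\rm n}$ for $r>R$. With $r=|y|$, define
$$m(r)=\exp\Big(-\int_0^r\frac{s\,ds}{2b(s)}\Big),\qquad\mathcal E(w)=\int b\,|\nabla w|^2m\,dy.$$

**Lemma 3.4.** *For $A=-R^{-2}I$,*
$$\alpha=2\min\Big\{\mathcal E(w):\ \int w\,m\,dy=0,\ \int w^2m\,dy=1\Big\}.\tag{3.6}$$
*If moreover $\beta_{\rm o}>\beta_{\rm n}$, then $\alpha>1$.*

*Proof.* If $\mathcal L_{\beta_0}h=0$, then $w(y,s)=h(e^{-s/2}y,-e^{-s})$ solves
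$$\partial_sw=\mathcal Aw:=\nabla\cdot(b\nabla w)-\tfrac12y\cdot\nabla w=m^{-1}\nabla\cdot(bm\nabla w).$$
The operator $-\mathcal A$ is associated with $\mathcal E$ in $L^2(m)$. Its resolvent is compact, because $m$ is Gaussian outside a ball. Solutions of exponential growth lie in the weighted energy class by the Caccioppoli inequality. So $S$ is the restriction of $e^{(\log4)\mathcal A}$ to $X$. Identifying $Y$ with the functions of $m$-mean zero, we see that every nonzero eigenvalue of $S$ on $Y$ equals $4^{-\lambda}$ for a positive eigenvalue $\lambda$ of $-\mathcal A$.

Conversely, each such $\lambda$ has an eigenfunction $W(r)\Theta_l(y/r)$, where $\Theta_l$ is any spherical harmonic of some degree $l$. Regularity at $0$ and square integrability make $W$ a multiple of
$$r^l\,{}_1F_1\Big(\frac l2-\lambda;\,l+\frac d2;\,\frac{r^2}{4\beta_{\rm o}}\Big)\quad(r<R),\qquad r^l\,\Psi\Big(\frac l2-\lambda;\,l+\frac d2;\,\frac{r^2}{4\beta_{\rm n}}\Big)\quad(r>R),$$
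where $\Psi$ is Tricomi's function. Thus $W$ and its derivatives grow at most polynomially, and the eigenfunction lies in $X$. This proves (3.6).

Now let $\beta_{\rm o}>\beta_{\rm n}$. If $l\ge1$, choose $\Theta_l$ odd in $y_1$. Lemma 3.3 gives $4^{-\lambda}\le\mu_1<1/2$, that is, $\lambda>1/2$.

If $l=0$, put $p=bW'/r$. This function is continuous and not identically zero. For $r\ne R$,
$$rp'+dp-\frac{r^2}{2b}p+\lambda W=0.$$
Hence $p'(R^+)-p'(R^-)=\frac R2(\beta_{\rm n}^{-1}-\beta_{\rm o}^{-1})p(R)$. Differentiating on each side, with $n=r^{d+1}m$, gives
$$(np')'+(\lambda-1)\,np/b=0.$$
Multiplying by $p$ and integrating, we obtain
$$(\lambda-1)\int_0^\infty\frac{np^2}b\,dr=\int_0^\infty n\,p'^2\,dr+\frac R2\Big(\frac1{\beta_{\rm n}}-\frac1{\beta_{\rm o}}\Big)n(R)p(R)^2\ge0.$$
So $\lambda\ge1$ in this case. The smallest positive eigenvalue therefore exceeds $1/2$. ∎

For a constant coefficient the same description applies, and the eigenfunctions are Hermite polynomials. The spectral radius is then $1/2$ on $Y$. It is $1/4$ on the subspace $Y_{\rm ev}$ of functions even in every variable.

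We can now prove the main result.

**Theorem 3.5.** *Let the origin be a nondegenerate transition point.*

*(i) At a saddle, and at an extinction with $\beta_{\rm o}<\beta_{\rm n}$, we have $0<\alpha<1$. For every $f\notin N$,*
$$\|\nabla u(\cdot,t)\|_{L^\infty(B_{r_0})}=|t|^{-(1-\alpha)/2+o(1)}\qquad(t\uparrow0).$$

*(ii) At a nucleation, $\alpha=1$ and $\nabla u$ is bounded near the origin for every $f$. For $f\notin N$, the solution is not Lipschitz in $t$ there.*

*(iii) At an extinction with $\beta_{\rm o}>\beta_{\rm n}$, we have $\alpha>1$ in each of the following cases:*

- *$A$ is sufficiently close to $-R^{-2}I$, for given $R$, $\beta_{\rm o}$ and $\beta_{\rm n}$;*
- *$\|A\|$ is sufficiently small or sufficiently large, for given $\beta_{\rm o}$ and $\beta_{\rm n}$;*
- *$\beta_{\rm o}-\beta_{\rm n}$ is sufficiently small, for given $A$ and $\beta_{\rm n}$.*

*In the last two cases also $\alpha<2$. Whenever $\alpha>1$, there is $\varepsilon>0$ such that $|\nabla u|=O(\varrho^\varepsilon)$ for every $f$.*

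*Proof.* (i) In both cases $A$ has a negative eigenvalue, and $(\beta_{\rm o}-\beta_{\rm n})a_i>0$ for some $i$. Lemma 3.3 gives $2^{-\alpha}\ge\mu_i>1/2$. Now apply Theorem 3.2(c).

(ii) Here $\beta_0$ is constant for $t<0$, so $\alpha=1$ and Theorem 3.2(d) applies.

Near the origin the interface is a graph $t=x\cdot Ax+O(|x|^3)$, which lies in $\{t\ge0\}$. So $u$ solves a constant coefficient equation there for $t<0$, and it is smooth up to $t=0$. In particular, $|U(x,0)-U(0,0)|\le C|x|$ on $\mathbb R^d$. By (P1),
$$|U(x,t)-U(0,0)|\le C(|x|+t^{1/2})\qquad(t>0).$$
Hence $\omega(r)=O(r)$, and (2.2) bounds the gradient.

(iii) The first case follows from Lemma 3.4, Lemma 2.1 and (P4).

For the other cases, decompose $Y$ by the parity in each variable. Every component except $Y_{\rm ev}$ lies in some $X_i$, where the spectral radius is below $1/2$ by Lemma 3.3.

In each of the stated limits, $\beta_0$ tends to a constant almost everywhere on $-1<t<-1/4$. For $\|A\|\to\infty$ this holds because, with $|a_1|=\|A\|$, the old phase lies in $\{|x_1|\le\|A\|^{-1/2}\}$. By Lemma 2.1 and (P4), the spectral radius tends to $1/4$ on $Y_{\rm ev}$ and to $1/2$ on $Y$. Thus $1<\alpha<2$ near each limit.

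The last assertion follows from Theorem 3.2(a) and (2.2). ∎

**Corollary 3.6.** *Let the origin be a nondegenerate transition point.*

*(a) If $\alpha<2$ and $f\notin N$, then $u$ has no Lipschitz extension function near the origin, for any finite number of Lipschitz extension variables. For $d\le3$ and $z=|\phi|$, it has no $H^4$ extension function. The condition $\alpha<2$ holds at every transition other than an extinction of the better conductor.*

*(b) If $\alpha>2$, then $u$ is Lipschitz near the origin for every $f$. If $\alpha>2j$ for an integer $j\ge1$ and $f$ vanishes near the origin, then $u$ has a local $C^{j-1}$ extension function with $z=|\phi|$.*

*(c) If $\alpha<\gamma<1$ and $f\notin N$, then every $\Lambda$-Lipschitz function $v$ satisfies $\|u-v\|_{L^\infty(Q)}\ge c\Lambda^{-\gamma/(1-\gamma)}$ for large $\Lambda$.*

*Proof.* (a) By Theorem 3.5(i) for saddles, and by Theorem 3.2(d) for definite $A$, the solution is not Lipschitz. Section 2.1 then excludes the extension functions. The last sentence is Theorem 3.5(i) and (ii).

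(b) If $\alpha>2$, then $\omega(r)=O(r^2)$, and (2.2) bounds $\nabla u$ and $\partial_tu$.

Under the stronger assumptions, Theorem 3.2(a) and (2.2) show that all one-sided derivatives of orders $1,\dots,j$ tend to zero at the origin. Since $\partial_t\phi\ne0$, the function $\phi$ is a local space-time coordinate. So the two pieces of $u$ extend across $\{\phi=0\}$ to $C^j$ functions $u^\pm$, and $(u^+-u^-)/\phi\in C^{j-1}$. Take
$$\widetilde u(x,t,z)=\frac{u^++u^-}2+z\,\frac{u^+-u^-}{2\phi}.$$

(c) For small $r$ we have $r^\gamma\le\omega(r)\le2\|u-v\|_\infty+C\Lambda r$. Choose $r=(2C\Lambda)^{-1/(1-\gamma)}$. ∎

**Remark 3.7.** Using the indicator function as extension variable, or one network per phase, does not remove the obstruction. Two Lipschitz pieces that agree on a smooth hypersurface form a Lipschitz function.

**Remark 3.8.** The proof of blow-up uses neither (P3) nor the invertibility of $A$. It applies whenever $A$ has a negative eigenvalue and $(\beta_{\rm o}-\beta_{\rm n})A$ has a positive one. An example is the cylindrical neck pinch $A=-\operatorname{diag}(a,a,0)$, $a>0$, of the poorer conductor.

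## 4. Examples

**Example 1 (a vanishing ball).** Let $\phi=|x|^2+t$ on a large ball $\Omega$, so that $R=1$, $\beta_{\rm o}=\beta^-$ and $\beta_{\rm n}=\beta^+$. We show that this one level set function produces every exponent in $(0,\infty)$.

First let $\beta^-=K$ and $\beta^+=1/K$, with $K$ large. Normalize $w$ to have zero Lebesgue mean on $B_1$. The Poincaré and trace inequalities give
$$\int_{B_1}w^2+\int_{\partial B_1}w^2\le C\mathcal E(w)/K.$$
Outside $B_1$ we have $-\nabla\cdot(m\,y/|y|)\ge Km/4$. Multiplying by $w^2$, integrating by parts and using Young's inequality gives
$$\frac K8\int_{|y|>1}w^2m\le\int_{\partial B_1}w^2+8\mathcal E(w).$$
By (3.6), $\alpha\ge cK$. Once $\alpha>10$, Corollary 3.6(b) provides a local $C^4$ extension function for all sources vanishing near the origin.

Next let $\beta^-=1/K$ and $\beta^+=K$, and take $w=\max(\log|y|,0)$. Then
$$\mathcal E(w)\le Ce^{-K/4}K^{d/2}\log K,\qquad\int w^2m\ge ce^{-K/4}K^{d/2}\log^2K.$$
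For large $K$, the function $w$ vanishes on a set carrying at least half of the mass of $m$. Subtracting its mean therefore reduces $\int w^2m$ by at most a factor $2$. Hence $\alpha\le C/\log K$. All intermediate exponents occur by continuity.

Reversing time in the geometry gives the nucleation $\phi=|x|^2-t$. There the gradient is bounded near the origin for all coefficients.

**Example 2 (two merging drops).** Let $d=2$ and
$$\phi=\kappa\big(|x|^4+x_2^2-x_1^2\big)-t,\qquad\kappa>0,$$
on a large disk. Two drops merge at $t=0$, when the interface is a lemniscate independent of $\kappa$. Here $A=\kappa\operatorname{diag}(-1,1)$, so $\alpha<1$ for every $\kappa$ and every contrast.

As $\kappa\to0$, the coefficient $\beta_0$ tends to a constant for $t<0$, and $\alpha\to1$. As $\kappa\to\infty$, it tends to a stationary checkerboard. The checkerboard has Kellogg's stationary solution [9], homogeneous of degree
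$$\nu=\frac4\pi\arctan\sqrt{\frac{\min(\beta^+,\beta^-)}{\max(\beta^+,\beta^-)}}.$$
This solution is an eigenfunction of the limiting operator with eigenvalue $2^{-\nu}$. Hence $\lim_{\kappa\to\infty}\alpha\le\nu$. The strength of the singularity thus depends on the speed of the merger, and cannot be read from the interface at the critical time.

## 5. Conclusion

A smooth level set function and smooth data do not yield a regular extension function at a change of topology. For generic sources, the gradient blows up at every nondegenerate saddle and at every nondegenerate extinction of the poorer conductor, and Lipschitz continuity in time fails at every nucleation. The error estimate of [2], which concerns a fixed topology, therefore cannot be carried through these events under its present hypothesis in dimensions two and three. Only the extinction of the better conductor can preserve that hypothesis for all data, and Example 1 shows that a regular extension function can indeed survive there.

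One case of the gradient classification remains open. We expect $\alpha>1$ for every vanishing ellipsoid of the better conductor, but have proved it only in the cases of Theorem 3.5(iii). By Lemma 3.3, a counterexample would have to be a mode that is even in every principal coordinate.
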